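# Bounded potentials and the exact complexity of a primal–dual interior point algorithm for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study Monteiro's primal–dual potential reduction algorithm for linearly constrained convex programs in $n\ge2$ variables. The centering parameters are kept away from 0 and 1, and the Armijo search starts from a fixed stepsize. We show that the potential function, with parameter $q>n$, tends to $-\infty$ for every $C^2$ convex objective if and only if $q\ge 3n-2$. For objectives of Hölder class $C^p$, $p>2$, we show that the duality gap falls below $\varepsilon$ in $O(\varepsilon^{-\kappa})$ iterations, where
$$\kappa=\max\Big\{\frac{q-n+1}{p-2},\ \frac{q-n+2}{4}\Big\}.$$
This order is attained in the worst case when $n\ge3$, the centering parameter is constant and the backtracking factor is an integer. The second exponent is attained, without the last two restrictions, by quartic polynomials that are convex on the nonnegative orthant. With the customary choice $q=n+\sqrt n$, such a quartic can require $2^{\Omega(\sqrt n)}$ iterations to reduce the gap by a fixed factor from a well-centered starting point.

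*AMS Subject Classification:* Primary 90C25, 90C51; Secondary 90C60, 65K05.

*Keywords:* Interior-point methods; Convex programming; Potential function; Potential reduction algorithms; Armijo stepsize rule; Worst-case complexity

## 1. Introduction

The primal–dual potential function of Tanabe [15] and Todd and Ye [17],
$$\phi(x,s)\equiv q\log x^{\mathrm T}s-\sum_{i=1}^n\log x_is_i,\qquad q>n,$$
underlies a large family of interior point methods (see the survey [16]). The known results for these methods fall into three groups:

(a) Polynomial bounds for linear, convex quadratic and monotone linear complementarity problems (e.g., see [8, 9]).

(b) Bounds logarithmic in the accuracy for nonlinear problems satisfying a scaled Lipschitz or self-concordance condition (e.g., see [7, 13, 14]).

(c) Global convergence, without a rate, for general smooth problems (see [10, 11, 18]).

In groups (a) and (b), each iteration lowers the potential by a constant. Group (c) begins with the paper of Monteiro [10] on the problem
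$$\text{(P)}\qquad \min\{f(x)\mid Ax=b,\ x\ge0\},$$
where $f$ is any $C^2$ convex function. He proved that an Armijo search on $\phi$ drives the duality gap to zero. His argument avoids showing that $\phi\to-\infty$, a property which he states he was not able to prove.

In this paper, we ask what is lost when $\phi$ is not known to decrease steadily, and how the loss depends on $q$. This parameter plays no role in [10] beyond the condition $q>n$. It turns out to determine both whether $\phi$ diverges and the exponent in the complexity of the algorithm. Suppose that the centering parameters stay away from 0 and 1 and that the search starts from a fixed stepsize. We obtain three results.

First, $\phi\to-\infty$ on every $C^2$ convex problem exactly when $q\ge3n-2$. For $n\ge3$ and $q<2n-1$, a range that contains $q=n+\sqrt n$, the potential can stay bounded even when $f$ is $C^\infty$.

Second, for objectives of class $C^p$ the algorithm needs $O(\varepsilon^{-\kappa})$ iterations, with $\kappa$ as in the abstract. For $n\ge 3$, a constant centering parameter and an integer backtracking factor, no smaller order is possible. Thus additional smoothness helps up to $p=6-4/(q-n+2)$ and not beyond.

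Third, for $n\ge3$ the limiting exponent $(q-n+2)/4$ already occurs for quartic polynomials convex on the orthant. The parameters for which Kojima, Mizuno and Yoshise [9] obtain $O(\sqrt n\log(1/\varepsilon))$ iterations on convex quadratics can lead, with the Armijo rule, to $\exp(\Omega(\sqrt n\log(1/\varepsilon)))$ iterations on such quartics.

The cause is the shape of the level sets of $\phi$. When the gap is $\varepsilon$, they allow one product $x_is_i$ to be of order $\varepsilon^{q-n+1}$, or two products to be of order $\varepsilon^{(q-n+2)/2}$. A single nonlinear step can reach such a point. The two configurations give the two terms of $\kappa$.

We next review related work. To our knowledge, no rate was known for the algorithm of [10] under ordinary smoothness assumptions. Such rates exist for other interior point methods. Hinder and Ye [6] analyze log barrier methods under Lipschitz assumptions, and Hamad and Hinder [5] obtain $\tilde O(\varepsilon^{-2/3})$ iterations for a regularized barrier method with line search on convex programs with Lipschitz first and second derivatives. For $p=3$ our exponent is $q-n+1>1$, so no choice of $q$ lets the class of algorithms in [10] match that bound. Gilbert, Gonzaga and Karas [3] and Bolte and Pauwels [1] construct smooth convex problems with badly behaved central paths or iterates; these examples do not concern potential reduction. We borrow two ideas. The bound on third derivatives implied by convexity is a form of Glaeser's inequality [4] and was used in optimization by Nesterov [12]. Prescribing the iterates first and interpolating an objective afterwards is the technique of Cartis, Gould and Toint [2].

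Section 2 describes the algorithm and states the main results. Section 3 analyzes the Armijo rule. The main results are proved in Sections 4 and 5, and Section 6 contains some remarks.

We use the following notation. The vector of ones is $e$, the $i$th unit vector is $e_i$, $X\equiv\operatorname{diag}(x)$, $S\equiv\operatorname{diag}(s)$ and $t_+\equiv\max\{t,0\}$. Iterates of vectors carry superscripts and iterates of scalars carry subscripts. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp a'$ means $ca\le a'\le Ca$. Symbols introduced inside a proof are local to it.

## 2. Description of the algorithm and the main results

In this section, we recall the algorithm of [10] and state our results. We make the following assumption throughout.

**Assumption 2.1.** (a) $f\in C^2(\mathbb R^n)$, $n\ge2$, and $f$ is convex on $\mathbb R^n_+$.

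(b) $A$ is an $m\times n$ matrix of rank $m$, $0\le m<n$, and a point $(x^0,y^0)$ is given with $Ax^0=b$, $x^0>0$ and $s^0\equiv\nabla f(x^0)-A^{\mathrm T}y^0>0$.

At an iterate $(x,y)$ with slack $s=\nabla f(x)-A^{\mathrm T}y$, let $u\equiv Xs$, and let $\delta\le\delta'$ be the two smallest components of $u$. Put
$$\theta\equiv q-n,\qquad \mu\equiv e^{\mathrm T}u/n,\qquad \rho\equiv\mu/\delta,\qquad H\equiv\nabla^2f(x).$$
Then $\phi(x,s)=P(u)\equiv q\log e^{\mathrm T}u-\sum_i\log u_i$. Given a centering parameter $\sigma$, the direction is the unique solution of
$$S\Delta x+X\Delta s=V\equiv\sigma\mu e-u,\qquad A\Delta x=0,\qquad \Delta s=H\Delta x-A^{\mathrm T}\Delta y. \tag{2.1}$$
The trial points are $x(\alpha)=x+\alpha\Delta x$ and $y(\alpha)=y+\alpha\Delta y$. Their slack is
$$s(\alpha)=s+\alpha\Delta s+r(\alpha),\qquad r(\alpha)\equiv\nabla f(x+\alpha\Delta x)-\nabla f(x)-\alpha H\Delta x,$$
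and hence
$$u_i(\alpha)=u_i+\alpha V_i+\alpha^2\Delta x_i\Delta s_i+x_i(\alpha)r_i(\alpha). \tag{2.2}$$
The derivative of $P(u(\alpha))$ at $0$ is $-\pi$, where
$$\pi\equiv-\nabla P(u)^{\mathrm T}V=(1-\sigma)\theta+\sigma\Big(\mu\sum_iu_i^{-1}-n\Big). \tag{2.3}$$

Fix $\lambda\in(0,1)$, $\beta>1$ and $0<\underline\sigma\le\bar\sigma<1$. A stepsize $\alpha>0$ is called *acceptable* if $x(\alpha)>0$, $s(\alpha)>0$ and $P(u(\alpha))\le P(u)-\lambda\alpha\pi$.

**PRPD algorithm.** For $k=0,1,\dots$:

*Step 1.* Choose $\sigma_k\in[\underline\sigma,\bar\sigma]$ and solve (2.1) at $(x^k,y^k)$.

*Step 2.* Let $\alpha_k$ be the largest acceptable stepsize among the *trial values* $\alpha_k^\circ\beta^{-j}$, $j=0,1,\dots$.

*Step 3.* Set $(x^{k+1},y^{k+1})=(x(\alpha_k),y(\alpha_k))$.

The initial value $\alpha^\circ_k$ is chosen by one of the two rules of [10].

**Rule 1.** $\alpha_k^\circ=\bar\alpha$ for a fixed $\bar\alpha>0$.

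**Rule 2.** $\alpha_k^\circ\ge\eta\sup\{\alpha\mid x+\alpha\Delta x\ge0,\ s+\alpha\Delta s\ge0\}$ for a fixed $\eta>0$.

We write $\phi_k\equiv\phi(x^k,s^k)$. The only result that we take from [10] is the following.

**Proposition 2.1** ([10, Theorem 2.1 and Section 5]). *Under Assumption 2.1 and either rule, the algorithm is well defined and $(x^k)^{\mathrm T}s^k\to0$.*

Our first result settles the behavior of the potential.

**Theorem 2.1.** (a) *Under either rule, if $\phi_k$ does not tend to $-\infty$, then $q<3n-2$ and $x^k$ converges to a strictly positive optimal solution of* (P).

(b) *Let $n<q<3n-2$. Assume Rule 1, and let $\lambda,\beta,\bar\alpha$ and the sequence $\{\sigma_k\}\subseteq[\underline\sigma,\bar\sigma]$ be given. Then there is an instance, with $f$ convex and $C^2$ on $\mathbb R^n$, for which $\{\phi_k\}$ is bounded.*

(c) *If $n\ge3$ and $n<q<2n-1$, then* (b) *holds with $f\in C^\infty(\mathbb R^n)$.*

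To discuss complexity, we normalize the starting point by $x^0,s^0\in[\frac12,2]^n$. Every iterate satisfies $\theta\log x^{\mathrm T}s\le\phi(x,s)\le\phi_0$. By convexity it also satisfies $(x-x^0)^{\mathrm T}(s-s^0)\ge0$, so that $e^{\mathrm T}x+e^{\mathrm T}s\le2(4n+x^{\mathrm T}s)$. Hence $x^k,s^k\in[0,R]^n$ for a constant $R=R(n,q)$.

For real $p>2$, write $p=\ell+\nu$ with $\ell$ an integer and $0<\nu\le1$. Let $\mathcal F(p,M)$ be the set of instances with a normalized starting point for which, on $[0,2R]^n$, the derivatives of $f$ of orders $2,\dots,\ell$ are bounded by $M$ and $D^\ell f$ is $\nu$-Hölder with constant $M$. For example, $p=3$ means a Lipschitz Hessian. Let $N(\varepsilon)$ be the first $k$ with $(x^k)^{\mathrm T}s^k\le\varepsilon$.

**Theorem 2.2.** *Let $p>2$ and $\kappa\equiv\max\{(\theta+1)/(p-2),\,(\theta+2)/4\}$.*

(a) *Under either rule, $N(\varepsilon)\le C\varepsilon^{-\kappa}$ for all $\varepsilon\in(0,1)$ and all instances in $\mathcal F(p,M)$.*

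(b) *Assume Rule 1, $n\ge3$, a constant $\sigma_k=\sigma$ and an integer $\beta$. If $M$ is large enough, then for every small $\varepsilon>0$ some instance in $\mathcal F(p,M)$ has $N(\varepsilon)\ge c\,\varepsilon^{-\kappa}$.*

*The constants depend only on $n,q,p,M$ and the parameters of the algorithm.*

For the second term of $\kappa$, we have a lower bound that is uniform in $n$ and $q$.

**Theorem 2.3.** *Assume Rule 1 and let $\sigma_0$ be given. There are $c,\varepsilon_0>0$, depending only on $\underline\sigma$ and $\beta$, with the following property. Let $n\ge3$, $0<\varepsilon\le\varepsilon_0$ and $q(12\varepsilon)^{\theta/2}\le\varepsilon_0$. Then there is a quartic polynomial $f$, convex on $\mathbb R^n_+$, such that for the single constraint $x_1+x_2=2$ and the starting point $x^0=(\frac32,\frac12,1,\dots,1)$, $s^0=e$, we have*
$$(x^k)^{\mathrm T}s^k>(n-2)\varepsilon\qquad\text{for all } k\le c\,(12\varepsilon)^{-(\theta+2)/4}.$$
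*The coefficients of $f$ are at most $C(1-\sigma_0)^{-3}$ in absolute value, where $C$ depends only on $\bar\alpha$ and $\beta$.*

For example, let $q=n+\sqrt n$ and fix $\varepsilon=\min\{\varepsilon_0,1/192\}$. For large $n$, at least $c\,2^{\sqrt n}$ iterations are then needed to reduce the gap from $n$ to $(n-2)\varepsilon$. This covers the choice $\sigma_k=n/q$ of [9].

## 3. Analysis of the Armijo rule

The objective of this section is to bound from below the decrease of $\phi$ at a point that may be very far from the central path. Constants here depend only on $n$, $q$ and the parameters of the algorithm, and in Theorem 3.1 also on $p$ and $M$.

Number the coordinates so that $u_1=\delta$. We rescale the stepsize and the direction by
$$\tau\equiv\alpha\rho,\qquad d\equiv\Delta x/\rho,\qquad \bar d\equiv X^{-1}d,\qquad \hat d\equiv S^{-1}\Delta s/\rho .$$

**Lemma 3.1.** *We have $\pi\asymp\rho$ and $|V_i|/\rho\le n\delta$ for all $i$. Moreover,*
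$$\sum_iu_i(\bar d_i^2+\hat d_i^2)+2d^{\mathrm T}Hd\le n^3\delta, \tag{3.1}$$
$$0\le d^{\mathrm T}Hd\le\sum_i\bar d_iV_i/\rho. \tag{3.2}$$

**Proof.** The last parenthesis in (2.3) lies between $(\rho-n)_+$ and $n\rho$. Since $\rho\ge1$, this gives $\pi\asymp\rho$. Also $|V_i|\le n\mu$. By (2.1), $u_i(\bar d_i+\hat d_i)=V_i/\rho$ and $\sum_iu_i\bar d_i\hat d_i=d^{\mathrm T}Hd$. Squaring the first identity, dividing by $u_i$ and summing gives (3.1). Multiplying it by $\bar d_i$ and summing gives (3.2). □

In particular $|\bar d_i|,|\hat d_i|\le n^{3/2}$. It follows that under either rule
$$\alpha_k^\circ\rho_k\ge c,\qquad \phi_k-\phi_{k+1}\ge c\,\tau_k,\quad\text{where }\tau_k\equiv\alpha_k\rho_k. \tag{3.3}$$

The next result shows that the remainder in the smallest coordinate needs only a one-sided bound at the scale $\delta$.

**Lemma 3.2.** *There is $c_0>0$ such that $\alpha=\tau/\rho$ is acceptable whenever*
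$$0<\tau\le c_0,\qquad \|Xr(\alpha)\|_\infty\le c_0\tau\delta',\qquad x_1r_1(\alpha)\ge-c_0\tau\delta .$$

**Proof.** In this proof $C$ does not depend on $c_0$. For small $c_0$ we have $0<x(\alpha)<2x$. Also $|\alpha V_i|\le n\tau u_i$ and $|\alpha^2\Delta x_i\Delta s_i|\le n^3\tau^2u_i$. Since $\delta'\le u_i\le e^{\mathrm T}u$ for $i\ge2$, relation (2.2) gives
$$u_i(\alpha)\ge u_i+\alpha V_i-Cc_0\tau u_i\quad\text{for all } i,\qquad e^{\mathrm T}u(\alpha)\le e^{\mathrm T}u+\alpha e^{\mathrm T}V+Cc_0\tau\,e^{\mathrm T}u .$$
Hence $s(\alpha)>0$, and expanding the logarithms gives $P(u(\alpha))-P(u)\le-\alpha\pi+Cc_0\tau$. Since $\alpha\pi\ge c\tau$, the result follows for small $c_0$. □

**Theorem 3.1.** *For an instance in $\mathcal F(p,M)$, every iteration satisfies*
$$\phi_k-\phi_{k+1}\ge c\min\{\delta_k^{1/(p-2)},\ (\delta_k\delta'_k)^{1/4}\}.$$

**Proof.** Let $\tau_*\equiv c_1\min\{\delta^{1/(p-2)},(\delta\delta')^{1/4}\}$, where $c_1\in(0,1)$ is a small constant. No other constant below depends on $c_1$. Since $\delta'\le R^2$, we may assume that $\tau_*\le\min\{c_0,\alpha_k^\circ\rho\}$. Then there is a rescaled trial value $\hat\tau\in(\tau_*/\beta,\tau_*]$. By (3.3), it suffices to show that either $\hat\tau$ is acceptable or every $\tau\le c_1\hat\tau$ is acceptable. Below, $\tau\le\tau_*$ and $r=r(\tau/\rho)$.

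*Case $2<p\le3$.* Taylor's formula gives $\|Xr\|_\infty\le C\tau^{p-1}\le Cc_1^{p-2}\tau\delta$, and Lemma 3.2 applies.

For the remaining cases, let $\nu'\equiv\min\{p-3,1\}$, $L\ge\|\bar d\|_\infty$ and $0<\varrho\le1$. Convexity on the orthant gives
$$0\le D^2f(x\pm\varrho x_ie_i)[d,d]\le d^{\mathrm T}Hd\pm\varrho x_iD^3f(x)[d,d,e_i]+C\varrho^{1+\nu'}L^2 .$$
Together with (3.1), this bounds $x_i|D^3f(x)[d,d,e_i]|$. Taylor's formula then yields
$$\|Xr\|_\infty\le C\tau^2(\delta/\varrho+\varrho^{\nu'}L^2)+C(\tau L)^{2+\nu'}. \tag{3.4}$$

*Case $3<p\le4$.* Take $L=n^{3/2}$ and $\varrho=c\delta^{1/(p-2)}$ in (3.4). We obtain $\|Xr\|_\infty\le Cc_1\tau\delta$, and Lemma 3.2 applies.

*Case $p>4$.* Let $\zeta\equiv(\delta/\delta')^{1/2}$. By (3.1), $|\bar d_i|\le n^{3/2}\zeta$ for $i\ge2$. We first choose a constant $K\ge n^{3/2}$ such that
$$|\bar d_1|>K\zeta\quad\text{implies}\quad\bar d_1>0. \tag{3.5}$$
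Indeed, $|\bar d_1|>K\zeta$ gives $\rho\ge1/(n\zeta^2)\ge K^2/n^4$, so that $V_1/\rho=(\sigma-1/\rho)\delta\ge\underline\sigma\delta/2$ for large $K$. The terms $i\ge2$ in (3.2) add up to at most $n^{7/2}\zeta\delta$. A negative $\bar d_1$ would therefore contradict (3.2) when $K$ is large.

Now take $L\equiv\max\{|\bar d_1|,K\zeta\}\le C$ and $\varrho=c\sqrt\delta/L\le c\sqrt{\delta'}\le1$ in (3.4). Using $\tau\le c_1(\delta\delta')^{1/4}\le c_1\sqrt{\delta'}$, we get
$$\|Xr\|_\infty\le C(\tau^2L\sqrt\delta+\tau^3L^3)\le Cc_1\tau L\sqrt{\delta\delta'}=Cc_1\tau\delta L/\zeta. \tag{3.6}$$
In particular, $\|Xr\|_\infty\le c_0\tau\delta'$ for small $c_1$. If $|\bar d_1|\le K\zeta$, then (3.6) also gives the last condition of Lemma 3.2, and we are done.

Otherwise $L=\bar d_1>0$ by (3.5). Let $g(t)\equiv d^{\mathrm T}\nabla^2f(x+td)\,d\ge0$. Then $\sum_i\bar d_ix_ir_i=d^{\mathrm T}r=\int_0^\tau(g(t)-g(0))\,dt$. Estimating the terms $i\ge2$ by (3.6), we obtain
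$$x_1r_1\ge\frac1L\int_0^\tau(g(t)-g(0))\,dt-Cc_1\tau\delta. \tag{3.7}$$
If the integral is nonnegative for $\tau=\hat\tau$, then $\hat\tau$ is acceptable by Lemma 3.2.

If it is negative, then the mean of $|g|=g$ over $[0,\hat\tau]$ is at most $g(0)$, and $g(0)\le C\delta L$ by (3.2). Let $T$ be the Taylor polynomial of $g$ at $0$ of degree $\ell-2$. On $[0,\hat\tau]$ we have
$$|g(t)-T(t)|\le CL^pt^{p-2}\le Cc_1\delta L .$$
So the mean of $|T|$ is at most $C\delta L$. All norms on the polynomials of degree at most $\ell-2$ are equivalent, and hence $|T'|\le C\delta L/\hat\tau$ on $[0,\hat\tau]$. Therefore $|g(t)-g(0)|\le Cc_1\delta L$ for $t\le c_1\hat\tau$. By (3.7) and Lemma 3.2, every $\tau\le c_1\hat\tau$ is acceptable. □

## 4. Proof of the result on the potential function

In this section, we prove Theorem 2.1. Put $\gamma\equiv(q-1)/(n-1)>1$. The conditions $q<3n-2$ and $q<2n-1$ then read $\gamma<3$ and $\gamma<2$.

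**Proof of Theorem 2.1(a).** Here constants may depend on the instance. Assume that $\{\phi_k\}$ is bounded. By (3.3), $\sum_k\tau_k<\infty$. Since $|x_i^{k+1}/x_i^k-1|\le n^{3/2}\tau_k$, the sequence $x^k$ converges to some $x^*>0$. Proposition 2.1 gives $s^k\to0$. Hence $y^k\to y^*$ with $\nabla f(x^*)=A^{\mathrm T}y^*$, and $x^*$ is optimal.

Replace $f$ by $f(x)-f(x^*)-(y^*)^{\mathrm T}(Ax-b)$ and $y^k$ by $y^k-y^*$. This does not change $x^k$ or $s^k$. Now $y^k\to0$ and $f\ge0=f(x^*)$ on $\mathbb R^n_+$.

Assume by contradiction that $\gamma\ge3$. The boundedness of $\phi$ gives $\mu\delta^{n-1}\le\prod_iu_i\le C\mu^q$, so $\delta_j\le C\mu_j^3$ for all $j$. Since $\mu_j\to0$, there are infinitely many $k$ with $\mu_k=\max_{j\ge k}\mu_j$. Consider a large such $k$, and let $T_k\equiv\sum_{j\ge k}\tau_j$.

For $j\ge k$, convexity, the relation $A\Delta x=0$ and (3.1) give
$$f(x^j)-f(x^{j+1})\le-(s^j)^{\mathrm T}(x^{j+1}-x^j)=-\tau_j\sum_iu^j_i\bar d^{\,j}_i\le C\tau_j\sqrt{\mu_j\delta_j}\le C\tau_j\mu_k^2 .$$
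Thus $f(x^k)\le CT_k\mu_k^2$. Near $x^*$, the function $f$ is nonnegative and has a bounded Hessian. Evaluating $f$ at $x^k-c\nabla f(x^k)$ therefore gives
$$\|\nabla f(x^k)\|^2\le Cf(x^k)\le CT_k\mu_k^2 .$$
Next, (3.1) gives $\|Hd\|\le C\sqrt\delta$ and $\|S\hat d\|\le C\sqrt\delta$ at every iterate. By (2.1), $\|A^{\mathrm T}(y^{j+1}-y^j)\|\le C\tau_j\sqrt{\delta_j}$, and so $\|A^{\mathrm T}y^k\|\le CT_k\mu_k^{3/2}$. Altogether,
$$n\mu_k=(x^k)^{\mathrm T}\big(\nabla f(x^k)-A^{\mathrm T}y^k\big)\le C\sqrt{T_k}\,\mu_k .$$
This is impossible, since $T_k\to0$. □

The examples require two elementary cutoff lemmas.

**Lemma 4.1.** *Let $f_0$ be convex and of class $C^j$, $2\le j\le\infty$, on the open ball $B(e,2\varrho)$. Then there is a convex $C^j$ function on $\mathbb R^n$ of the form $\chi f_0+\psi(\|x-e\|^2)$, with $\chi$ a smooth cutoff and $\psi'\ge0$, that equals $f_0$ on $B(e,\varrho)$.*

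**Proof.** Let $\chi$ equal 1 on $B(e,4\varrho/3)$ and vanish outside $B(e,5\varrho/3)$. Let $\psi$ be smooth and convex, zero up to $\varrho^2$, with $\psi'>0$ afterwards. The Hessian of the second term is at least $2\psi'I$. The Hessian of $\chi f_0$ is bounded, and it is positive semidefinite outside the closed annulus between the radii $4\varrho/3$ and $5\varrho/3$. It suffices to multiply $\psi$ by a large constant. □

**Lemma 4.2.** *Let $f$ be $C^2$ near $z$, and let $H=\nabla^2f(z)$ and $B$ be symmetric positive definite. In every sufficiently small ball around $z$ there is a compactly supported $C^\infty$ function $w$ such that $\nabla w(z)=0$, $\nabla^2(f+w)(z)=B$, $\|\nabla^2w\|\le2\|B-H\|$, and $\nabla^2(f+w)$ is positive definite on the ball.*

**Proof.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. For a ball of radius $\varrho$ and a small $a>0$, set
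$$w(x)=\tfrac12\,\chi\big(a\log(\|x-z\|/\varrho)\big)\,(x-z)^{\mathrm T}(B-H)(x-z).$$
Then $\nabla^2w=\chi\cdot(B-H)+O(a\|B-H\|)$. For small $a$ and $\varrho$, the Hessian of $f+w$ is uniformly close to $(1-\chi)H+\chi B$. □

**Proof of Theorem 2.1(b).** We take $m=0$. (The constraints $x_1=\dots=x_{n-1}$ may be added, with $y^k=0$, without changing the iterates.) Since $1<\gamma<3$, there is $a>2$ with $1<(\gamma-1)(a-1)<2$. Let $a'\equiv\gamma(a-1)$, so that $0<a'-a<1$. Fix $\nu>0$ with
$$\nu<a'-a,\qquad a'+2\nu<a+1. \tag{4.1}$$
With $\xi\equiv x_n-1$, define on $B(e,2)$ the $C^2$ function
$$f_0(x)=\xi_+^a+\xi_+^{a'}\sum_{i<n}(3-x_i)^{1-a'} .$$
Each term $\xi_+^{a'}(3-x_i)^{1-a'}$ is the perspective of a convex function. Hence $f_0$ is convex, and its Hessian is positive definite where $\xi>0$. Let $f_1$ be the extension given by Lemma 4.1 with $\varrho=1$. Its form shows that $\partial_nf_1\le0$ whenever $x_n\le1$.

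At $x=(t,\dots,t,1+\xi)$, with $t$ near 1 and $\xi>0$ small, the vector $u=X\nabla f_1(x)$ satisfies
$$u_1=\dots=u_{n-1}=(a'-1)\xi^{a'}t(3-t)^{-a'},\qquad u_n=a\xi^{a-1}\big(1+O(\xi^{a'-a})\big).$$
Since $(q-1)(a-1)=(n-1)a'$, the powers of $\xi$ cancel in the potential:
$$P(u)=\text{const}-(n-1)\log\big(t(3-t)^{-a'}\big)+O(\xi^{a'-a}). \tag{4.2}$$

*The iterates.* Let $\xi_k$ be a positive geometric sequence with ratio less than $1-1/\beta$, and let $t_0=1$. All estimates below are uniform in $k$ as $\xi_0\to0$. At $x^k=(t_k,\dots,t_k,1+\xi_k)$ we have $V_1/u_1\asymp\xi_k^{a-1-a'}$. So there is a trial value $\alpha_k$ with
$$T_k\equiv\alpha_kV_1/u_1\in[\xi_k^\nu,\beta\xi_k^\nu),$$
and $\alpha_k=O(\xi_k)$. Put $t_{k+1}=t_k(1+T_k/2)$. Then $t_k=1+o(1)$, and the potential is bounded by (4.2).

By (2.3), $\alpha_k\pi_k=(n-1+o(1))T_k$. By (4.1) and (4.2),
$$\phi_k-\phi_{k+1}=(n-1+o(1))\,(1+a'/2)\,T_k/2 .$$
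Since $a'>2$, the Armijo inequality holds.

*The Hessians.* Let $h\equiv x^{k+1}-x^k$ and $v\equiv X^{-1}(\alpha_kV-Sh)$, evaluated at $x^k$. By (2.1), $h=\alpha_k\Delta x$ provided that the Hessian at $x^k$ maps $h$ to $v$. For $i<n$ we have $v_i=T_ku_1/(2t_k)$ and $h_iv_i\asymp\xi_k^{a'+2\nu}$. Also $v_n=O(\xi_k^a)$ and $h_nv_n=O(\xi_k^{a+1})$. By (4.1), $h^{\mathrm T}v\asymp\xi_k^{a'+2\nu}$, and $\|v\|=O(\xi_k^a)$. Hence
$$B_k\equiv\frac{vv^{\mathrm T}}{h^{\mathrm T}v}+\xi_k\Big(I-\frac{hh^{\mathrm T}}{\|h\|^2}\Big)$$
is positive definite, maps $h$ to $v$, and tends to 0 as $k\to\infty$.

Apply Lemma 4.2 with $B=B_k$ in disjoint balls around the points $x^k$, all contained in $\{x_n>1\}\cap B(e,1)$. Since $B_k$ and $\nabla^2f_1(x^k)$ tend to 0, the corrections tend to 0 in the $C^2$ norm. Their sum with $f_1$ is therefore a convex $C^2$ function $f$. For this $f$, the stepsize $\alpha_k$ is acceptable and leads from $x^k$ to $x^{k+1}$. Any larger trial value gives $x_n<1$, hence $s_n\le0$, and is rejected. □

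We record a formula that will be used twice. Suppose that the constraints include $x_1+x_2=2$, and that $s_1-s_2=g'(t)$ whenever $Ax=b$, where $t\equiv x_1-\frac32$. Then (2.1) gives
$$\Big(g''(t)+\frac{s_1}{x_1}+\frac{s_2}{x_2}\Big)\Delta x_1=\sigma\mu\Big(\frac1{x_1}-\frac1{x_2}\Big)-g'(t). \tag{4.3}$$

**Proof of Theorem 2.1(c).** Let $t=x_1-\frac32$ and $z=(z_2,\dots,z_n)$, where $z_2=x_1+x_2-2$ and $z_i=x_i-1$ for $i\ge3$. The constraints are $z=0$. We seek an objective of the form
$$f_0=g(t)+z^{\mathrm T}F(t)+(K+t^2)\|z\|^2,\qquad F=(F_2,\dots,F_n).$$
On $z=0$ we then have $s_i=F_i(t)-y_i$ for $i\ge2$ and $s_1=s_2+g'(t)$. By (4.3) and the first equation of (2.1), the direction $(\Delta x,\Delta s)$ at a given $(x,s)$ does not depend on $F$.

Fix $\gamma'\in(\gamma,2)$, let $Q^{\gamma-1}=2\beta$, and fix $L$ with $Q\exp(-L)<1-1/\beta$. Let $g$ be the $C^\infty$ function that vanishes for $t\le0$ and has $g''(t)=\exp(-\gamma'L/t)$ for $t>0$. We number the iterations from a large index $k_0$ and prescribe
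$$t_k=1/k,\qquad s^k=(\omega_k+g'(t_k),\ \omega_k,\dots,\omega_k,\ w_k),\qquad \omega_k=w_k^\gamma\exp(-D/k).$$
Here $D$ is a large constant, and $w_k\in[\exp(-Lk),Q\exp(-Lk)]$ is still to be chosen.

The quantities $g'(t_k)$ and $g''(t_k)$ are exponentially smaller than $\omega_k$. So (4.3) gives $\Delta x_1=-(1+o(1))\sigma_kw_k^{1-\gamma}/(2n)$. As $w_k$ runs through its interval, the small positive number $\alpha_k\equiv(t_{k+1}-t_k)/\Delta x_1$ varies continuously by a factor larger than $\beta$. We choose $w_k$ so that $\alpha_k$ is a trial value.

For large $k$ we have $\alpha_k\pi_k\le Ck^{-2}$, with $C$ independent of $D$. On the other hand,
$$\phi_k=(n-1)D/k-\log(x_1^kx_2^k)+O(\exp(-ck)),$$
and $x_1^kx_2^k$ increases with $k$. Thus $\{\phi_k\}$ is bounded, and the Armijo inequality holds if $D$ and then $k_0$ are large.

The stepsize $\alpha_k$ leads to $s^{k+1}$ exactly when, for all $i\ge2$,
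$$\int_{t_{k+1}}^{t_k}(t-t_{k+1})F_i''(t)\,dt=s_i^{k+1}-s_i^k-\alpha_k\Delta s_i. \tag{4.4}$$
The right side is $O(\exp(-Lk))$. We satisfy (4.4) by letting $F_i''$ on $[t_{k+1},t_k]$ be a multiple of a fixed nonnegative smooth bump, rescaled to this interval. Elsewhere $F''=0$, and $F=0$ for $t\le0$. On the $k$th interval, each derivative of $F''$ is bounded by a constant times a power of $k$ times $\exp(-Lk)$. Hence $F\in C^\infty$. Since $\gamma'<2$, we also have $\|F'\|^2+\|F''\|^2\le g''$ everywhere if $k_0$ is large.

For $i=n$, the right side of (4.4) is $w_{k+1}-(1+o(1))w_k<0$. Thus $F_n$ is concave, and so is $\alpha\mapsto s_n(\alpha)$. Since $s_n(\alpha_k)<(1-1/\beta)s_n(0)$, we get $s_n(\alpha)<0$ for $\alpha\ge\beta\alpha_k$. All larger trial values are therefore rejected.

It remains to check convexity. In the variables $(t,z)$, the second derivative of $f_0$ along $(a,v)$ is
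$$(g''+z^{\mathrm T}F''+2\|z\|^2)a^2+2a\,v^{\mathrm T}(F'+4tz)+2(K+t^2)\|v\|^2 .$$
The first coefficient is at least $g''/2+\|z\|^2$, while $\|F'+4tz\|^2\le2g''+32t^2\|z\|^2$. So $f_0$ is convex on $B(e,4)$ for large $K$. The feasible segment lies in $B(e,2)$, and Lemma 4.1 completes the proof. □

## 5. Proof of the complexity results

We first derive the upper bound from Theorem 3.1, and then construct the two families of slow instances.

**Proof of Theorem 2.2(a).** Since $u_i\le x^{\mathrm T}s$ for all $i$,
$$\phi\ge(\theta+1)\log x^{\mathrm T}s-\log\delta,\qquad \phi\ge(\theta+2)\log x^{\mathrm T}s-\log(\delta\delta').$$
Let $k<N(\varepsilon)$, and let $j\ge0$ be the integer with $j\le\phi_0-\phi_k<j+1$. Then $\delta_k\ge c\,\varepsilon^{\theta+1}\exp(j)$ and $\delta_k\delta'_k\ge c\,\varepsilon^{\theta+2}\exp(j)$. By Theorem 3.1, $\phi_k-\phi_{k+1}\ge c\,\varepsilon^\kappa\exp(cj)$.

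Hence at most $1+C\varepsilon^{-\kappa}\exp(-cj)$ indices $k$ correspond to a given $j$. Moreover $j\le C+\theta\log(1/\varepsilon)$, because $\phi_k\ge\theta\log\varepsilon$. Summing over $j$ gives the result. □

In both lower bounds, the first iteration reduces $\mu$ to order $\varepsilon$. Let $\alpha_0$ be the largest trial value not exceeding $\frac14$, and define
$$\xi\equiv1-\alpha_0(1-\sigma_0)\in[\tfrac34,1),\qquad \varphi(w)\equiv w+\frac{1-4\varepsilon}{4(1-\xi)^3}(1-w)^4 .$$
Call the coordinate $i$ *ordinary* if $s_i=\varphi'(x_i)$ whenever $Ax=b$.

**Lemma 5.1.** *Let $i$ be ordinary, and let $\varepsilon$ be smaller than a constant depending only on $\beta$.*

(a) *If $x_i^0=\mu_0=1$, then in the first iteration $x_i(\alpha_0)=\xi$, $s_i(\alpha_0)=4\varepsilon$ and $r_i(\alpha_0)=4\varepsilon-1$. All larger trial values are rejected.*

(b) *If $s_i\in[2\varepsilon,6\varepsilon]$, $\mu\le7\varepsilon$ and $\alpha\le1$, then $x_i\in(\frac12,1)$ and, with absolute constants,*
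$$s_i(\alpha)=s_i+O(\alpha\varepsilon),\qquad r_i(\alpha)=O(\alpha^2\varepsilon^2),\qquad u_i(\alpha)=u_i+\alpha V_i+O(\alpha^2\varepsilon^2).$$

**Proof.** By (2.1), $\Delta s_i=\varphi''(x_i)\Delta x_i$ and $\Delta x_i=V_i/(s_i+x_i\varphi''(x_i))$.

In (a), this gives $\Delta x_i=\sigma_0-1$, $\Delta s_i=0$ and $s_i(\alpha)=1-(1-4\varepsilon)(\alpha/\alpha_0)^3$. The last quantity is negative for $\alpha\ge\beta\alpha_0$.

In (b), $x_i=\xi+O((1-\xi)\varepsilon)$. At such points $\varphi''\asymp(1-\xi)^{-1}$ and $|\varphi'''|\asymp(1-\xi)^{-2}$. Hence $\Delta x_i=O((1-\xi)\varepsilon)$, and the estimates follow from Taylor's formula and (2.2). □

**Proof of Theorem 2.3.** Constants in this proof depend only on $\underline\sigma$. Let $\omega\equiv(12\varepsilon)^{(\theta+2)/2}$, so that $q\omega/\varepsilon\le12\varepsilon_0$. Put
$$t=x_1-\tfrac32,\qquad z=x_1+x_2-2,\qquad \zeta=z-\sqrt\omega .$$
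Up to an additive constant, the objective is
$$f(x)=\zeta^2t^2+54(\zeta^2+\zeta^4)+\varphi(x_3+Dz)+\sum_{i\ge4}\varphi(x_i),$$
where $D$ will be chosen below.

As a function of $(t,\zeta)$, the part $\zeta^2t^2+54(\zeta^2+\zeta^4)$ has a Hessian with nonnegative diagonal and determinant $4\zeta^2(54+324\zeta^2-3t^2)$. On $\mathbb R^n_+$ we have $|t|\le|\zeta|+3$, so $f$ is convex there.

The coordinates $i\ge3$ are ordinary. On $z=0$ we have $s_1-s_2=2\omega t$, so (4.3) holds with $g(t)=\omega t^2$. Moreover,
$$r_1(\alpha)=r_2(\alpha)=-2\sqrt\omega\,(\alpha\Delta x_1)^2+Dr_3(\alpha). \tag{5.1}$$

*The first iteration.* Choose $y^0$ so that $s^0=e$. By (4.3), $\Delta x_1\in[-\frac12,0)$, and hence $x_1(\alpha_0)\in[\frac{11}8,\frac32]$. The quantities $\Delta x_1$ and $\Delta s_2$ are bounded and do not depend on $D$. By (5.1) and Lemma 5.1(a), we can choose $D=O(1)$ so that $s_2(\alpha_0)=2\omega$. This also gives the stated bound on the coefficients.

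At the resulting point, $s_1\in[\frac74\omega,2\omega]$, $u_1u_2\ge\omega^2$ and $\mu\le u_3=\dots=u_n\le4\varepsilon$. Thus
$$P(u(\alpha_0))-q\log n\le(\theta+2)\log(4\varepsilon)-2\log\omega=-(\theta+2)\log3 .$$
Since $\phi_0\ge q\log n$ and $\pi_0\le\theta+1$, the stepsize $\alpha_0$ is acceptable. By Lemma 5.1(a), it is the one selected.

*The later iterations.* Consider the region
$$\mathcal R:\qquad x_1\in[\tfrac54,\tfrac74],\qquad s_2/\omega\in[1,3],\qquad s_i/\varepsilon\in[2,6]\quad(i\ge3).$$
At the first iterate, each of these quantities is at distance at least $\frac18$ from the ends of its interval. In $\mathcal R$ we have $s_1\asymp\omega$, $x^{\mathrm T}s>(n-2)\varepsilon$ and $\varepsilon/3\le\mu\le7\varepsilon$. By (4.3), $|\Delta x_1|\asymp\varepsilon/\omega$.

Let $\alpha$ be acceptable at a point of $\mathcal R$, and put $T\equiv\alpha|\Delta x_1|\le2$ and $E\equiv T^2/\sqrt\omega$. Then $\alpha\asymp T\omega/\varepsilon$. By (2.1), (5.1) and Lemma 5.1(b),
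$$s_i(\alpha)=s_i-2\omega E+O(\omega T),\qquad i=1,2. \tag{5.2}$$
Positivity of $s(\alpha)$ gives $E=O(1)$. For $i\ge3$ we have $u_i(\alpha)=u_i(1+O(\alpha))$. Consequently,
$$\sum_{i\le2}\log\frac{u_i(\alpha)}{u_i}\le CT-cE,\qquad \sum_{i\ge3}\log\frac{u_i(\alpha)}{u_i}\le C\varepsilon_0T,$$
$$q\log\frac{\mu(\alpha)}{\mu}\ge-Cq\frac\omega\varepsilon(T+E)\ge-C\varepsilon_0(T+E).$$
The potential does not increase, so for small $\varepsilon_0$ these inequalities force $E\le CT$. Hence $T$ and $E$ are $O(\sqrt\omega)$.

By (5.2) and Lemma 5.1(b), each quantity defining $\mathcal R$ changes by $O(\sqrt\omega)$ in one iteration. The iterates therefore remain in $\mathcal R$ for $1\le k\le c\,\omega^{-1/2}$. □

We are now in a position to finish the proof of Theorem 2.2. The last construction has only one small product $x_is_i$. A short bump in the second derivative at each iterate will make the Armijo test accept one prescribed step and reject every longer trial step.

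**Proof of Theorem 2.2(b).** Theorem 2.3 provides instances with $N(\varepsilon)\ge c\,\varepsilon^{-(\theta+2)/4}$. It remains to obtain the exponent $(\theta+1)/(p-2)$. We take $m=0$, $x^0=s^0=e$ and
$$f(x)=g(x_1)+\sum_{i\ge2}\varphi(x_i).$$
All estimates below are as $\varepsilon\to0$, uniformly in the indices involved.

*The iterates.* For $u=(u_1,v,\dots,v)$ with $u_1/v$ small, define
$$\Gamma(u)\equiv V_1+\frac{(1-\lambda)\pi}{\partial_1P(u)}=V_1-\frac{(1-\lambda)\,u_1\pi}{1-qu_1/(n\mu)} .$$
By (2.3), $\Gamma$ is homogeneous of degree one and extends smoothly to $u_1=0$, where it equals $\lambda\sigma\mu$. It is therefore Lipschitz on a cone $0\le u_1\le cv$.

Let $v_1\equiv4\varepsilon\xi$ and $\Gamma_1\equiv\Gamma(0,v_1,\dots,v_1)$. Choose $\omega\in[(12\varepsilon)^{\theta+1},\beta(12\varepsilon)^{\theta+1})$ so that $\bar\alpha\Gamma_1/\omega$ is an integral power of $\beta$. Then choose a trial value $\hat\alpha$ so that
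$$h\equiv\hat\alpha\Gamma_1/\omega\in[\omega^{1/(p-2)},\beta\omega^{1/(p-2)}).$$
Thus $h$ is an integral power of $\beta$, and $\hat\alpha\asymp h\omega/\varepsilon=o(h)$.

Start from $t_1=1$ and $w_1=\xi$. For $1\le k\le3/h$, let $v_k=w_k\varphi'(w_k)$, $u^k=(\omega t_k,v_k,\dots,v_k)$ and
$$w_{k+1}=w_k+\frac{\hat\alpha V_2(u^k)}{\varphi'(w_k)+w_k\varphi''(w_k)},\qquad t_{k+1}=t_k+h_k,\qquad h_k\equiv\frac{\hat\alpha\,\Gamma(u^k)}{\omega}-\frac{3h^2}{4\omega\,\partial_1P(u^k)} .$$
Note that $-1/(\omega\,\partial_1P(u^k))=t_k/(1-qu_1^k/(n\mu_k))$. By induction and Lemma 5.1(b),
$$1\le t_k\le5,\qquad v_k=v_1+O(\omega),\qquad h_k=(1+o(1))h,\qquad \|u^{k+1}-u^k\|=O(\omega h).$$
Since $\Gamma$ is Lipschitz, $h_{k+1}-h_k=O(\hat\alpha h+h^3)=o(h^2)$. Hence, for integers $J\ge1$ with $k+J\le3/h$,
$$t_k+Jh_k=t_{k+J}+o(J^2h^2). \tag{5.3}$$
The definition of $h_k$ is equivalent to
$$\nabla P(u^k)^{\mathrm T}(\omega h_k,\hat\alpha V_2,\dots,\hat\alpha V_n)=-\lambda\hat\alpha\pi_k-\tfrac34h^2. \tag{5.4}$$

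*The objective.* Let $a_k\equiv\hat\alpha V_1(u^k)/(\omega h_k)=(1+o(1))/\lambda$. Fix a smooth $\chi$ supported in $(-\frac14,\frac14)$ with $\chi(0)=0$, $\chi'(0)=1$ and $\chi'\ge-\lambda/4$. Define
$$\psi(t)=\sum_{k:\ t_k\le1.1}(a_k-1)\,h\,\chi\big((t-t_k)/h\big).$$
The supports are disjoint, and $\psi$ vanishes at every $t_k$. Also $\psi=O(h)$ and $-\frac14\le\psi'\le C$.

Put $t\equiv1+\Lambda(x_1-\xi)$ with $\Lambda\equiv4/(1-\xi)\ge16$. Fix a smooth nondecreasing function $G(x_1)$ that equals $t/x_1$ for $0\le t\le3$ and is constant for $t\ge4$. Fix a smooth nondecreasing $Z(t)$ that equals 0 for $t\le2.4$ and 1 for $t\ge2.6$. Let
$$g'(x_1)=\omega G(x_1)+\omega\psi(t)/x_1+(1-\omega G(1))Z(t).$$
On the support of $\psi$ we have $g''=\omega(\Lambda\xi-1+\Lambda x_1\psi'-\psi)/x_1^2>0$. So $g$ is convex. The bumps contribute $O(\omega h^{2-p})=O(1)$ to the derivative and Hölder bounds. Hence the instance belongs to $\mathcal F(p,M)$ with $M$ independent of $\varepsilon$. Finally, $g'(1)=1$, $g''(1)=0$, and
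$$u_1=\omega(t+\psi(t))\quad\text{for }0\le t\le2.4,\qquad u_1\ge\tfrac12\quad\text{for }t\ge2.6. \tag{5.5}$$

*The first iteration.* The stepsize $\alpha_0$ leads to $x=\xi e$, where $u=u^1$. The potential decreases by at least $\log\omega-(\theta+1)\log(4\varepsilon)\ge(\theta+1)\log3>\pi_0$. By Lemma 5.1(a), this stepsize is selected.

*The later iterations.* Suppose that the current iterate has $t=t_k\le1.1$ and $x_2=\dots=x_n=w_k$. By (2.1) and (5.5), $\omega a_k\Lambda\Delta x_1=V_1$. So the stepsize $J\hat\alpha$ leads to $t=t_k+Jh_k$. We must show that $J=1$ is acceptable and that the trial values with $J=\beta,\beta^2,\dots$ are not. Since $Jh$ is an integral power of $\beta$, either $Jh\ge2$ or $Jh\le1$.

Suppose $Jh\ge2$ and that the trial point is feasible. Then $u_1\ge\frac12$ there by (5.5). The other components of $u$ are at most $v_k$, because $\Delta x_i<0$ for $i\ge2$. The potential is thus at least $(n-1)\log(1/\varepsilon)-C>\phi_0$, and the step is rejected.

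Suppose $Jh\le1$. Since $J$ is an integer, (5.3) gives $\psi(t_k+Jh_k)=o(J^2h^2)$. With Lemma 5.1(b), we obtain
$$u_1(J\hat\alpha)=u_1+J\omega h_k+o(\omega J^2h^2),\qquad u_i(J\hat\alpha)=u_i+J\hat\alpha V_i+o(\varepsilon J^2h^2)\quad(i\ge2).$$
The relative changes of $e^{\mathrm T}u$ and of $u_2,\dots,u_n$ are $O(J\hat\alpha)=o(Jh)$. We expand their logarithms to first order and use (5.4). With $Y\equiv Jh_k/t_k$, this gives
$$P(u(J\hat\alpha))-P(u^k)+\lambda J\hat\alpha\pi_k=Y-\log(1+Y)-\tfrac34Jh^2+o(J^2h^2). \tag{5.6}$$
We now use $Y^2/(2+2Y)\le Y-\log(1+Y)\le Y^2/2$ and $1\le t_k\le1.1$.

- For $J=1$, the right side of (5.6) is at most $(-\frac14+o(1))h^2<0$.
- For $2\le J\le8$, we have $Y=o(1)$, and it is at least $(\frac1{2.42}-\frac38-o(1))J^2h^2>0$.
- For $J>8$, we have $Y\le1+o(1)$, and it is at least $(\frac1{4.84}-\frac3{32}-o(1))J^2h^2>0$.

Hence the algorithm follows the prescribed sequence as long as $t_k\le1.1$. During this time the gap exceeds $v_k>\varepsilon$. It follows that $N(\varepsilon)\ge c/h\ge c\,\varepsilon^{-(\theta+1)/(p-2)}$. □

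## 6. Remarks

We close with some observations on the scope of the results.

(1) The class of algorithms in [10] also allows $\sigma_k=0$. Theorem 2.1(a) does not extend to this case: with $\sigma_k=0$ for all $k$, the potential can stay bounded for every $q>n$. To see this, modify the proof of Theorem 2.1(b) as follows. Take any $a>2$ with $a'=\gamma(a-1)>a$, take $0<\nu<\min\{1,a'-a\}$, choose trial values $\alpha_k\asymp\xi_k^\nu$, and put $t_{k+1}=(1+\theta\alpha_k)t_k$. The last coordinate now dominates, giving $h^{\mathrm T}v\asymp\xi_k^{a+\nu}$ and $\|v\|\asymp\xi_k^{a-1+\nu}$. So again $B_k\to0$. Since $\pi_k=\theta$, the Armijo inequality follows from (4.2), whose error term becomes $O(\xi^{\min\{1,a'-a\}})$.

(2) The dependence of $\kappa$ on $q$ comes entirely from the loss of centrality. Along a run on which $\rho_k$ stays bounded, we have $\phi_k=\theta\log\mu_k+O(1)$. Theorem 3.1 and the summation used for Theorem 2.2(a) then give $N(\varepsilon)=O(\varepsilon^{-\max\{1/(p-2),\,1/2\}})$, with a constant depending on the bound for $\rho_k$.

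(3) In Theorem 2.3, the Armijo rule is used only in the first iteration. From the point $x^1$ onwards, the lower bound holds for every stepsize rule that keeps strict feasibility and does not increase $\phi$. This includes exact line search.

(4) As is usual in worst-case analysis, the slow instances depend on $\varepsilon$. Two questions are not settled here. The first is whether Theorem 2.2(b) holds for nonintegral $\beta$ when $p<6-4/(\theta+2)$; for the other values of $p$, Theorem 2.3 covers every $\beta$. The second is whether the potential can stay bounded for a $C^\infty$ objective when $2n-1\le q<3n-2$.

## References

[1] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming* 195 (2022) 553–603.

[2] C. Cartis, N.I.M. Gould and Ph.L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization* 20 (2010) 2833–2852.

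[3] J.C. Gilbert, C.C. Gonzaga and E. Karas, "Examples of ill-behaved central paths in convex optimization," *Mathematical Programming* 103 (2005) 63–94.

[4] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier* 13 (1963) 203–210.

[5] F. Hamad and O. Hinder, "An adaptive interior-point method with backtracking line search for convex constrained optimization," arXiv:2607.12318 (2026).

[6] O. Hinder and Y. Ye, "Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints," arXiv:1807.00404 (2018).

[7] K.-L. Huang and S. Mehrotra, "Solution of monotone complementarity and general convex programming problems using a modified potential reduction interior point method," *INFORMS Journal on Computing* 29 (2017) 36–53.

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science No. 538 (Springer, Berlin, 1991).

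[9] M. Kojima, S. Mizuno and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming* 50 (1991) 331–342.

[10] R.D.C. Monteiro, "A globally convergent primal–dual interior point algorithm for convex programming," *Mathematical Programming* 64 (1994) 123–147.

[11] R.D.C. Monteiro and J.-S. Pang, "A potential reduction Newton method for constrained equations," *SIAM Journal on Optimization* 9 (1999) 729–754.

[12] Yu. Nesterov, "Implementable tensor methods in unconstrained convex optimization," *Mathematical Programming* 186 (2021) 157–183.

[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[14] F.A. Potra and Y. Ye, "Interior-point methods for nonlinear complementarity problems," *Journal of Optimization Theory and Applications* 88 (1996) 617–642.

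[15] K. Tanabe, "Centered Newton method for mathematical programming," in: M. Iri and K. Yajima, eds., *System Modelling and Optimization* (Springer, New York, 1988) pp. 197–206.

[16] M.J. Todd, "Potential-reduction methods in mathematical programming," *Mathematical Programming* 76 (1997) 3–45.

[17] M.J. Todd and Y. Ye, "A centered projective algorithm for linear programming," *Mathematics of Operations Research* 15 (1990) 508–529.

[18] T. Wang, R.D.C. Monteiro and J.-S. Pang, "An interior point potential reduction method for constrained equations," *Mathematical Programming* 74 (1996) 159–195.
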